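# One Negative Edge Makes Stubbornness Optimization Hard in the Friedkin-Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin-Johnsen model on a signed graph, the overall opinion can be maximized to any additive error in nearly-linear time by changing initial opinions. We show how far this guarantee extends when one instead chooses the stubbornness of each node from a given interval. On unsigned graphs this problem is solvable exactly in polynomial time. We first prove that with a single negative edge and node-dependent intervals, it is NP-hard to decide whether the optimum is at least $n^{1-\delta}$ or at most $-n^{1-\delta}$, for every fixed $\delta\in(0,1)$. We then show that when all intervals equal $[1,1+\eta]$ with $0<\eta\le1$, the best additive error achievable in polynomial time is $\Theta(\eta^2n)$ unless P = NP. Two calls to a signed Laplacian solver attain this error. Finally, for structurally balanced unweighted graphs, we obtain additive error $\epsilon$ in time polynomial in the input length and $1/\epsilon$. Thus the hardness of approximation begins at the first edge that breaks balance.

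## I. Introduction

People in a social network react to friends and to opponents, and they differ in how firmly they hold their own views. The Friedkin-Johnsen (FJ) model [1] describes how such interactions lead to an equilibrium. A basic task is to maximize the sum of the equilibrium opinions, called the overall opinion. Interventions studied for this purpose act on expressed opinions [2], initial opinions [3], [4], or susceptibility to persuasion [5], [6].

Zhou, Sun, Xu, Li, and Zhang [4] showed that negative edges cause no difficulty when initial opinions are changed. They represent a signed graph on $n$ nodes by an unsigned graph on $2n$ nodes, which we call its lift. This yields a signed Laplacian solver, and with it a nearly-linear time algorithm with arbitrarily small additive error. As future work, they propose maximizing the overall opinion by other strategies.

Changing susceptibility, or equivalently stubbornness, is a natural candidate. Without a budget on the number of modified nodes, this problem is solvable exactly in polynomial time on unsigned graphs [5], [6]. However, passing to the lift creates two obstacles. The objective acquires coefficients of both signs, and the two copies of each node must receive the same stubbornness. We prove that the first obstacle can be overcome, whereas the second cannot unless P = NP.

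All our graphs are undirected and unweighted. Our contributions are the following.

- We prove that additive error $n^{1-\delta}$ is NP-hard on graphs with exactly one negative edge, although the objective always lies in $[-n,n]$ (Theorem III.3). The instances use node-dependent intervals, with stubbornness as small as about $1/n$.
- For stubbornness in $[1,1+\eta]$, we obtain error $O(\eta^2n)$ in nearly-linear time using the solver of [4]. Unless P = NP, no polynomial-time algorithm improves this by more than a constant factor, even on bounded-degree graphs (Theorems IV.2 and IV.3).
- We give a fully polynomial additive approximation scheme for structurally balanced graphs, and more generally for mixed-sign linear objectives on unsigned graphs (Theorem V.5). The main step is a martingale argument showing that a local linear programming relaxation is tight up to discretization.
- Given a bipartition violated by $f$ edges, and stubbornness at least $\lambda$, we obtain error $8f/\lambda+\epsilon$. Neither the exponent of $f$ nor that of $1/\lambda$ can be lowered unless P = NP (Corollary V.6).

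## II. Preliminaries

This section fixes the notation and records three elementary properties of the model.

### A. Notations

We write $\mathbf 1$ for the all-ones vector and $I$ for the identity matrix. For a vector $x$, $x_S$ is its restriction to a set $S$, and $\|x\|_M=\sqrt{x^\top Mx}$. The notation $\tilde O(\cdot)$ hides polylogarithmic factors in $n$. All numerical inputs are rational.

### B. Signed Graphs and Structural Balance

Let $\mathcal G$ be a connected simple signed graph with $n$ nodes and $m$ edges. Its adjacency matrix $A$ has entries in $\{0,\pm1\}$. Node $i$ has neighbour set $N_i$ and degree $d_i=|N_i|$. The Laplacian is $L=D-A$, where $D=\operatorname{diag}(d_i)$.

Given $\sigma\in\{\pm1\}^n$, an edge $(i,j)$ is *frustrated* if $A_{ij}\ne\sigma_i\sigma_j$. The graph is *structurally balanced* if some $\sigma$ frustrates no edge [7]. A graph search finds such a $\sigma$ when it exists.

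### C. Friedkin-Johnsen Model with Stubbornness

Node $i$ has an initial opinion $s_i\in[-1,1]$ and a stubbornness $\kappa_i>0$. Its expressed opinion evolves by
$$z_i(t+1)=\frac{\kappa_is_i+\sum_{j\in N_i}A_{ij}z_j(t)}{\kappa_i+d_i}.$$
The model of [4] is the case $\kappa=\mathbf 1$. The resistance parameter of [5], [6] is $\kappa_i/(\kappa_i+d_i)$.

Let $K=\operatorname{diag}(\kappa_i)$ and $M=K+L$, which is positive definite. The equilibrium and the overall opinion are
$$z(\kappa)=M^{-1}Ks,\qquad g(\kappa)=\mathbf 1^\top z(\kappa).$$
We also put $h(\kappa)=M^{-1}\mathbf 1$.

**Lemma II.1.** *The following statements hold.*

1. *If $Mx=b$, then $\|x\|_\infty\le\max_i|b_i|/\kappa_i$. In particular, $\|z(\kappa)\|_\infty\le1$ and $\|h(\kappa)\|_\infty\le1/\min_i\kappa_i$.*
2. *For any $\kappa,\kappa'$, we have $z(\kappa')-z(\kappa)=M^{-1}(K'-K)(s-z(\kappa'))$. Hence*
$$g(\kappa')-g(\kappa)=\sum_i h_i(\kappa)(\kappa_i'-\kappa_i)(s_i-z_i(\kappa')).\tag{1}$$
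3. *For any vector $c$, the maximum of $c^\top z(\kappa)$ over a box of stubbornness vectors is attained at a vertex.*

*Proof.* At an index maximizing $|x_i|$, we have $(\kappa_i+d_i)|x_i|\le|b_i|+d_i|x_i|$, which gives the first claim. The second follows from $Mz(\kappa')=K's-(K'-K)z(\kappa')$.

For the third, write $z(\kappa)=s-M^{-1}Ls$. By Cramer's rule, $c^\top z(\kappa)$ is a ratio of affine functions of $\kappa_i$ with positive denominator. It is therefore monotone in $\kappa_i$ when the other coordinates are fixed. ∎

## III. Hardness of Stubbornness Optimization

In this section, we first state the problem. We then show that one negative edge makes even the sign of its optimum hard to determine.

### A. Problem Statement

**Problem 1 (StubbornMax).** Given $\mathcal G$, $s$, and numbers $0<l_i\le u_i$, maximize $g(\kappa)$ over the box $\prod_i[l_i,u_i]$.

We denote the optimum by OPT and put $\lambda=\min_il_i$. An algorithm has *error* $\epsilon$ if it returns a feasible $\kappa$ with $g(\kappa)\ge\mathrm{OPT}-\epsilon$.

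Both of our reductions start from the size $\operatorname{mc}(H)$ of a maximum cut in an unsigned graph $H$.

**Fact III.1.** *Deciding whether $\operatorname{mc}(H)\ge k$ is NP-hard [8]. Moreover, there is a constant $\beta>0$ such that estimating $\operatorname{mc}(H)$ within additive error $\beta N$ is NP-hard on $N$-vertex graphs of maximum degree three [9].*

In the second statement we may assume that $H$ is connected, since estimates for the components can be added.

We use the bilinear formulation of maximum cut from Alon and Naor [10]. Let $X$ be the vertex set of $H$, and let $Y$ contain both orientations of every edge. Define $C\in\{0,\pm1\}^{Y\times X}$ by $(Cx)_e=x_v-x_w$ for $e=(v,w)$.

**Lemma III.2.** *We have $C\mathbf 1=0$, $\mathbf 1^\top C=0$, and*
$$\max_{x\in[0,1]^X,\ y\in[0,1]^Y}y^\top Cx=\operatorname{mc}(H).$$

*Proof.* The first two identities are immediate. Maximizing over $y$ gives the sum of $|x_v-x_w|$ over the edges of $H$. This convex function is maximized at a 0-1 vector, where it is the size of a cut. ∎

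### B. One Negative Edge

Write $C$ as the nonnegative matrix $C+\mathbf 1\mathbf 1^\top$ minus the rank-one matrix $\mathbf 1\mathbf 1^\top$. We realize the first by positive paths, and the second by paths that all share one negative edge.

**Theorem III.3.** *Fix $\delta\in(0,1)$. It is NP-hard to distinguish $\mathrm{OPT}\ge n^{1-\delta}$ from $\mathrm{OPT}\le-n^{1-\delta}$. This holds on connected graphs with exactly one negative edge, two nonzero initial opinions, and $1/n\le l_i\le u_i\le3l_i$ for all $i$. Consequently, no polynomial-time algorithm has error $n^{1-\delta}$ on these instances unless P = NP.*

*Proof.* Take an instance $(H,k)$ with $1\le k\le|E(H)|$.

*Construction.* The core graph contains $X$, $Y$, and four further nodes $r,p,q,o$. Join each of $r,p$ to every node of $Y$, and each of $q,o$ to every node of $X$. For every $e\in Y$ and $v\in X$, add $1+C_{ev}$ paths of length three from $e$ to $v$, each with new internal nodes. All these edges are positive. Finally, add the negative edge $(p,q)$.

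Let the core have $n_0$ nodes, adjacency matrix $A_0$, and degrees $d_i^0$. Put
$$W=(4n_0)^6,\qquad B=W^{\lceil7/\delta\rceil}.$$
Attach $B$ leaves to $r$ by positive edges, so that $n=n_0+B$. Specify the stubbornness as follows.

- Each $i\in X\cup Y$ has the interval $[W/2-d_i^0,\ W-d_i^0]$.
- Node $r$ has the fixed value $W-d_r^0-B/(B+1)$.
- Every other core node $i$ has the fixed value $W-d_i^0$.
- Every attached leaf has the fixed value $1/B$.

Choose $s_o,s_r\in[-1,1]$ so that $\kappa_os_o=1$ and $\kappa_rs_r=-(k-\frac12)W^{-5}$. All other initial opinions are zero. The instance has polynomial size and satisfies the stated restrictions.

*The opinion of $r$.* Each attached leaf has equilibrium opinion $Bz_r/(B+1)$. Eliminating the leaves gives the system $M_0z=Ks$ on the core, where
$$M_0=WT^{-1}-A_0,\qquad T=\operatorname{diag}(t_i).$$
Here $t_i=1$ outside $X\cup Y$. Also $t_X=\mathbf 1+x$ and $t_Y=\mathbf 1+y$, where $x$ and $y$ range over the unit cubes as $\kappa$ ranges over the box.

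Since $\|TA_0\|_\infty\le2n_0\le W/2$, we can expand
$$M_0^{-1}=\sum_{j\ge0}W^{-j-1}(TA_0)^jT.$$
The terms with $j\ge J$ contribute at most $(4/W)(2n_0/W)^J$ in absolute value to any entry.

The shortest walks from $r$ to $o$ have length five. Each consists of an edge from $r$ to some $e\in Y$, a path of length three to some $v\in X$, and the edge from $v$ to $o$. For given $e$ and $v$, there are $1+C_{ev}$ positive walks and one negative walk, each of weight $t_et_v$. By Lemma III.2, the signed total is $t_Y^\top Ct_X=y^\top Cx$. Therefore
$$\left|W^6(M_0^{-1})_{ro}-y^\top Cx\right|\le\frac1{16},\qquad \left|W(M_0^{-1})_{rr}-1\right|\le\frac{8n_0}{W}.$$
Using $k\le n_0$ and $8n_0^2/W\le1/16$, we obtain
$$\left|W^6z_r-\left(y^\top Cx-k+\tfrac12\right)\right|\le\tfrac18.$$
If $\operatorname{mc}(H)\ge k$, some feasible $\kappa$ thus gives $z_r\ge3/(8W^6)$. Otherwise, every feasible $\kappa$ gives $z_r\le-3/(8W^6)$.

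*The overall opinion.* The leaves contribute $B^2z_r/(B+1)$ to $g$, and $B^2/(B+1)\ge B/2$. The core contributes at most $n_0\le B/(16W^6)$ in absolute value. Hence $\mathrm{OPT}\ge B/(8W^6)$ in the first case, and $\mathrm{OPT}\le-B/(8W^6)$ in the second. Finally,
$$n^{1-\delta}\le2B^{1-\delta}\le 2B/W^7\le B/(8W^6).$$
An algorithm with error $n^{1-\delta}$ would separate the two cases, because $g(\kappa)$ can be evaluated exactly in polynomial time. ∎

## IV. Optimal Error for Narrow Intervals

The preceding instances have widely varying stubbornness. In this section, we stay close to the model of [4] and require $[l_i,u_i]\subseteq[1,1+\eta]$, where $0<\eta\le1$. We first give a fast algorithm and then prove a matching lower bound.

### A. Fast Algorithm

**Lemma IV.1** (signed Laplacian solver [4]). *Given $b$ and $\zeta\in(0,1]$, one can compute, in expected time $\tilde O(m\log(2/\zeta))$, a vector $x$ satisfying*
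$$\|x-(I+L)^{-1}b\|_{I+L}\le\zeta\|(I+L)^{-1}b\|_{I+L}.$$

> **Algorithm 1: LinearStub**
> 1. Apply Lemma IV.1 with $\zeta=\eta/\sqrt n$ to $b=\mathbf 1$ and $b=s$, obtaining $\bar h$ and $\bar z$.
> 2. Set $\kappa_i=u_i$ if $\bar h_i(s_i-\bar z_i)>0$, and $\kappa_i=l_i$ otherwise.

**Theorem IV.2.** *If all intervals lie in $[1,1+\eta]$, then LinearStub has error $16\eta^2n$ and runs in expected time $\tilde O(m\log(2/\eta))$.*

*Proof.* Since $I+L\succeq I$, the vectors $\bar h$ and $\bar z$ are entrywise within $\eta$ of $h(\mathbf 1)$ and $z(\mathbf 1)$. For feasible $\kappa$, Lemma II.1 gives $\|z(\kappa)-z(\mathbf 1)\|_\infty\le2\eta$. Thus
$$\left|h_i(\mathbf 1)(s_i-z_i(\kappa))-\bar h_i(s_i-\bar z_i)\right|\le2\eta+3\eta|\bar h_i|\le8\eta.$$
By (1), $g(\kappa)-g(\mathbf 1)$ is within $8\eta^2n$ of $\sum_i(\kappa_i-1)\bar h_i(s_i-\bar z_i)$. The algorithm maximizes this last expression exactly. ∎

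### B. Matching Lower Bound

**Theorem IV.3.** *There are absolute constants $c_0>0$ and $\Delta$ with the following property. For every fixed rational $\eta\in(0,1]$, no polynomial-time algorithm has error $c_0\eta^2n$ unless P = NP. This holds on connected graphs with maximum degree at most $2\Delta$, at most $n$ negative edges, $s\in\{-1,0\}^n$, and all intervals equal to $[1,1+\eta]$.*

*Proof.* Let $H$ be connected, with $N$ vertices and maximum degree at most three. Put $\Delta=8+\lceil60/\beta\rceil$.

*Construction.* Take the node set $X\cup Y$. Join each $e=(v,w)\in Y$ positively to $v$ and negatively to $w$. To each $v\in X$, attach $b_v=\Delta-2-2\deg_H(v)$ leaves by positive edges and $b_v+2$ leaves by negative edges. Set $s=0$ on $Y$ and $s=-1$ elsewhere.

All degrees are at most $2\Delta$, and $n\le2\Delta N$. Each negative edge can be charged to its own leaf or node of $Y$, so there are at most $n$ of them.

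*Eliminating the leaves.* For a leaf $i$ attached to $v$, we have $(\kappa_i+1)h_i=1\pm h_v\ge0$ by Lemma II.1. Also $s_i-z_i\le0$ at every equilibrium. By (1), lowering the stubbornness of all leaves to $1$ cannot decrease $g$. We assume this choice when computing OPT.

The leaves of $v$ then have opinions $(-1\pm z_v)/2$. Together with $v$, they contribute exactly $-(b_v+1)$ to $g$. Hence
$$g=g_0+\sum_{e\in Y}z_e,\qquad g_0=-\sum_{v\in X}(b_v+1).$$
Let $\rho=\eta/(9+3\eta)\ge\eta/12$. Parametrize the remaining choices by
$$\kappa_v=1+\eta x_v,\qquad \frac1{\kappa_e+2}=\frac13-\rho y_e,$$
so that $x$ and $y$ range over the unit cubes. The equilibrium equations become
$$(\Delta+\eta x_v)z_v=-\eta x_v+(C^\top z_Y)_v,\qquad z_e=\left(\tfrac13-\rho y_e\right)(Cz_X)_e.$$

*Recovering the cut.* Each column of $C$ has at most six nonzero entries, so the second equation gives $\|C^\top z_Y\|_\infty\le4\|z_X\|_\infty$. The first then gives $\|z_X\|_\infty\le\eta/(\Delta-4)$, and consequently
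$$z_X=-\frac\eta\Delta(x+\xi),\qquad\|\xi\|_\infty\le\frac5{\Delta-4}.$$
Since $\mathbf 1^\top C=0$, we obtain
$$g-g_0=\frac{\rho\eta}{\Delta}\,y^\top C(x+\xi).$$
As $|Y|\le3N$, we have $|y^\top C\xi|\le30N/(\Delta-4)\le\beta N/2$. Lemma III.2 now yields
$$\left|\frac{\Delta}{\rho\eta}(\mathrm{OPT}-g_0)-\operatorname{mc}(H)\right|\le\frac{\beta N}2.$$
Take $c_0=\beta/(48\Delta^2)$. Then $\frac{\Delta}{\rho\eta}c_0\eta^2n\le\beta N/2$. An algorithm with error $c_0\eta^2n$ would therefore estimate $\operatorname{mc}(H)$ within $\beta N$, which is NP-hard by Fact III.1. ∎

## V. Approximation Scheme for Balanced Graphs

The graphs in Theorem III.3 have one frustrated edge under $\sigma=\mathbf 1$. In this section, we show that the hardness disappears when no edge is frustrated.

Suppose $\sigma$ frustrates no edge. Put $S=\operatorname{diag}(\sigma_i)$, and let $\bar L$ be the Laplacian of the underlying unsigned graph. Then $L=S\bar LS$, so
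$$g(\kappa)=\sigma^\top(K+\bar L)^{-1}K(Ss).$$
It therefore suffices to maximize $c^\top z(\kappa)$ on a connected *unsigned* graph, for a given $c\in[-1,1]^n$. We work in this setting in Subsections A–C.

**Remark 1.** For the overall opinion on unsigned graphs, local optima are global [6]. This already fails on a signed star, which is balanced. Give the centre $v$ initial opinion $-1$, and attach one positive leaf $e$ with initial opinion $0$. Attach three negative leaves with stubbornness $1$ and initial opinions $-1,-1,0$. With $\alpha=1/(\kappa_e+1)$,
$$g+1=\frac{(1-\kappa_v)(\alpha-1/2)}{\kappa_v+5/2-\alpha}.$$
On $[1/2,2]^2$, this has a local maximum of $1/28$ at $(1/2,1/2)$, but equals $1/25$ at $(2,2)$.

### A. A Local Relaxation

Fix $\gamma>0$ with $1/\gamma$ an integer. Let $\Gamma=\gamma\mathbb Z\cap[-1,1]$, and let $\lfloor\cdot\rfloor_\gamma$ denote rounding down to a multiple of $\gamma$. For each node $i$, let $\mathcal F_i$ consist of the increasing affine maps
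$$\varphi(x)=\frac{\kappa_is_i+x}{\kappa_i+d_i}+\xi_i,\qquad\kappa_i\in[l_i,u_i],\quad|\xi_i|\le\gamma.$$
A vector $w$ is a *$\gamma$-equilibrium* if for every $i$ there is $\varphi_i\in\mathcal F_i$ with $w_i=\varphi_i(\sum_{j\in N_i}w_j)$. The parameters of these maps form a feasible vector $\kappa$.

**Lemma V.1.** *Suppose $\max_il_i\ge\tau$, where $0<\tau\le1$. Every $\gamma$-equilibrium $w$ with stubbornness $\kappa$ satisfies $|c^\top w-c^\top z(\kappa)|\le3n^4\gamma/\tau$.*

*Proof.* We have $M(w-z(\kappa))=K\xi+D\xi$, and $\|M^{-1}K\xi\|_\infty\le\gamma$ by Lemma II.1. Let $x=M^{-1}D\xi$, and choose $r$ with $\kappa_r\ge\tau$. The Cauchy-Schwarz inequality along a path from $i$ to $r$ gives
$$x_i^2\le2x_r^2+2n\,x^\top Lx\le\frac{2n}\tau x^\top Mx\le\frac{2n}\tau\|x\|_\infty n^2\gamma.$$
Thus $\|x\|_\infty\le2n^3\gamma/\tau$. The claim follows from $\|c\|_1\le n$. ∎

For a node $i$ with neighbours $j_1,\dots,j_d$, we build a labelled acyclic digraph $\Pi_i$ that adds up their opinions. Its vertices are a sink and the pairs $(t,x)$ with $0\le t\le d$ and $x\in\gamma\mathbb Z\cap[-t,t]$. It has two kinds of arcs.

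- For each $a\in\Gamma$, an arc from $(t-1,x)$ to $(t,x+a)$ has label $(j_t,a)$.
- For each $\kappa_i\in\{l_i,u_i\}$, an arc from $(d,x)$ to the sink has label $\big(i,\lfloor(\kappa_is_i+x)/(\kappa_i+d)\rfloor_\gamma\big)$.

Our linear program has variables $\nu_j(a)$ for all nodes $j$ and all $a\in\Gamma$, together with a nonnegative unit flow from $(0,0)$ to the sink in each $\Pi_i$. For every $j\in N_i\cup\{i\}$ and $a\in\Gamma$, it requires the total flow on the arcs of $\Pi_i$ labelled $(j,a)$ to equal $\nu_j(a)$. It maximizes
$$\sum_ic_i\sum_{a\in\Gamma}a\,\nu_i(a).$$
The program has $O(mn/\gamma^2)$ variables.

In a feasible solution, each $\nu_j$ is a probability distribution. Decomposing the flow in $\Pi_i$ into paths gives jointly distributed random objects $\varphi_i\in\mathcal F_i$ and $(W_{ij})_{j\in N_i}$ with
$$W_{ij}\sim\nu_j,\qquad\varphi_i\Big(\sum_{j\in N_i}W_{ij}\Big)\sim\nu_i.\tag{2}$$
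These joint distributions are local to each $i$. They need not come from one distribution on opinion vectors.

### B. Tightness of the Relaxation

For a bounded random variable $X$, let $q_X(\theta)=\inf\{x:\Pr[X\le x]\ge\theta\}$ be its quantile function on $(0,1)$. Write $X\le_{\rm cx}Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for all convex $\psi$. Let $U$ be uniform on $(0,1)$.

**Fact V.2.** *For bounded random variables, the following hold.*

1. *If $X_j\le_{\rm cx}Y_j$ for each $j$, then $\sum_jX_j\le_{\rm cx}\sum_jq_{Y_j}(U)$, whatever the joint law of the $X_j$ [11], [12].*
2. *If $X\le_{\rm cx}Y$, there is a Markov kernel that carries the law of $X$ to that of $Y$ and has mean $x$ at $x$ [13].*

For the first statement, recall that $X\le_{\rm cx}Y$ holds exactly when the means agree and $\int_\theta^1q_X\le\int_\theta^1q_Y$ for all $\theta$ [12]. This integral equals $\min_t\{(1-\theta)t+\mathbb E(X-t)^+\}$, so it is subadditive in $X$. It is additive on nondecreasing functions of $U$.

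**Lemma V.3.** *If (2) holds, there is a function $w:(0,1)\to\mathbb R^n$ such that $w(\theta)$ is a $\gamma$-equilibrium for almost every $\theta$, and $\int_0^1w_i(\theta)\,d\theta$ is the mean of $\nu_i$ for every $i$.*

*Proof.* We repeatedly spread the distributions without changing their means, until their quantiles satisfy the equilibrium equations.

*Spreading.* For each $i$, on its own probability space, we construct random variables $X_i^0,X_i^1,\dots$, starting from $X_i^0=\sum_{j\in N_i}W_{ij}$. The random map $\varphi_i$ is drawn once and kept throughout. Put
$$Z_i^t=\varphi_i(X_i^t),\qquad S_i^t=\sum_{j\in N_i}q_{Z_j^t}(U).$$
We require
$$X_i^{t+1}\sim S_i^t,\qquad\mathbb E[X_i^{t+1}\mid\varphi_i,X_i^0,\dots,X_i^t]=X_i^t.\tag{3}$$
This can be achieved whenever $X_i^t\le_{\rm cx}S_i^t$, by applying the kernel of Fact V.2(2) to $X_i^t$ with fresh randomness.

We verify this inequality by induction, for all nodes at once. For $t=0$ it follows from Fact V.2(1), since $W_{ij}$ and $Z_j^0$ both have law $\nu_j$. Let $t\ge1$. Because $\varphi_j$ is affine, (3) gives
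$$\mathbb E[Z_j^t\mid\varphi_j,X_j^0,\dots,X_j^{t-1}]=Z_j^{t-1}.$$
Jensen's inequality yields $Z_j^{t-1}\le_{\rm cx}Z_j^t$, and Fact V.2(1) then gives $S_i^{t-1}\le_{\rm cx}S_i^t$. As $X_i^t\sim S_i^{t-1}$, the induction is complete.

*Passing to the limit.* Let $R=1+\gamma(1+n/\lambda)$. Every map in $\mathcal F_i$ sends $[-d_iR,d_iR]$ into $[-R,R]$. By induction, $|X_i^t|\le d_iR$ and $|Z_i^t|\le R$ for all $t$. Both sequences are thus bounded martingales. They converge almost surely to limits $X_i$ and $Z_i=\varphi_i(X_i)$, and $\mathbb EZ_i$ is the mean of $\nu_i$.

Define $w_i=q_{Z_i}$, which has the required integral. By (3), $q_{X_i^{t+1}}=\sum_{j\in N_i}q_{Z_j^t}$. Convergence in law implies convergence of quantile functions almost everywhere. Therefore
$$q_{X_i}(\theta)=\sum_{j\in N_i}w_j(\theta)\quad\text{for almost every }\theta.\tag{4}$$

*Checking the equations.* Let $\varphi_i^-$ and $\varphi_i^+$ be the pointwise minimum and maximum of the maps in $\mathcal F_i$. They are continuous and increasing, and $\varphi_i^-(X_i)\le Z_i\le\varphi_i^+(X_i)$. Taking quantiles gives
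$$\varphi_i^-(q_{X_i}(\theta))\le w_i(\theta)\le\varphi_i^+(q_{X_i}(\theta)).$$
The parameter set of $\mathcal F_i$ is compact and connected, so some map in $\mathcal F_i$ sends $q_{X_i}(\theta)$ to $w_i(\theta)$. By (4), $w(\theta)$ is a $\gamma$-equilibrium for almost every $\theta$. ∎

**Lemma V.4.** *If $\max_il_i\ge\tau$, where $0<\tau\le1$, then the value of the linear program is within $3n^4\gamma/\tau$ of $\max_\kappa c^\top z(\kappa)$.*

*Proof.* By Lemma V.3, the objective of any feasible solution is an average of $c^\top w$ over $\gamma$-equilibria. Lemma V.1 gives the upper bound.

For the lower bound, let $\kappa$ be an optimal vertex of the box. The map
$$w\mapsto\left(\left\lfloor\frac{\kappa_is_i+\sum_{j\in N_i}w_j}{\kappa_i+d_i}\right\rfloor_\gamma\right)_{i=1}^n$$
is monotone and sends the finite set $\Gamma^n$ into itself. Iterating it from $-\mathbf 1$ reaches a fixed point $w$. This point selects one path in each $\Pi_i$, and so gives a feasible solution of value $c^\top w$. It is also a $\gamma$-equilibrium with stubbornness $\kappa$, so Lemma V.1 applies. ∎

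### C. Approximation Algorithm

The algorithm uses only the values of linear programs. To meet the hypothesis of Lemma V.4, it guesses the largest stubbornness and rescales when that value is small.

> **Algorithm 2: BalancedStub**
> 1. Set $\tau=(\epsilon/(8n^2))^2$ and $\gamma=1/\lceil12n^5/(\epsilon\tau)\rceil$.
> 2. For each node $r$ and each $\mu\in\{l_r,u_r\}$ with $\mu\ge\max_il_i$:
>    - Restrict the original box by $\kappa_r=\mu$ and $\kappa_i\le\mu$ for all $i$.
>    - Multiply the restricted box by $\omega=\max\{1,\tau/\mu\}$.
>    - For $i=1,\dots,n$, fix $\kappa_i$ to whichever endpoint of its interval gives the linear program the larger value.
>    - Record the resulting vector divided by $\omega$.
> 3. Return the recorded vector with the largest $c^\top z(\kappa)$.

**Theorem V.5.** *Given a connected unsigned unweighted graph, initial opinions $s$, a box, $c\in[-1,1]^n$, and $\epsilon\in(0,1)$, BalancedStub maximizes $c^\top z(\kappa)$ within additive error $\epsilon$. It runs in deterministic time polynomial in the input length and $1/\epsilon$. Hence the same guarantee holds for StubbornMax on structurally balanced graphs.*

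*Proof.* The algorithm solves $O(n^2)$ linear programs of polynomial size, and every recorded vector is feasible. By Lemma II.1(3), one of the restricted boxes contains an optimal vector. Consider that iteration.

The scaled box has $\kappa_r\ge\tau$, so Lemma V.4 applies to it and to all its faces. When a coordinate is fixed, one of the two faces retains the current optimum, by Lemma II.1(3). The chosen face therefore loses at most $6n^4\gamma/\tau$. The total loss over $n$ coordinates is at most $\epsilon/2$.

It remains to bound the effect of scaling when $\omega>1$. In this case all stubbornness values are at most $\tau$, both before and after scaling. For any such $\kappa$,
$$z^\top Lz=\sum_i\kappa_iz_i(s_i-z_i)\le n\tau.$$
Thus $|z_i-z_j|\le n\sqrt\tau$ for all $i,j$, by the Cauchy-Schwarz inequality along a path. Since $\mathbf 1^\top L=0$, we also have $\sum_i\kappa_iz_i=\sum_i\kappa_is_i$. Every $z_i$ is therefore within $n\sqrt\tau$ of $\sum_j\kappa_js_j/\sum_j\kappa_j$, which is invariant under scaling.

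Hence scaling changes each objective value by at most $2n^2\sqrt\tau=\epsilon/4$. Applying this to the optimal vector and to the recorded vector adds at most $\epsilon/2$ to the loss. ∎

### D. Consequences for Unbalanced Graphs

**Corollary V.6.** *Given an instance of StubbornMax and a vector $\sigma$ frustrating $f$ edges, error $8f/\lambda+\epsilon$ is achievable in time polynomial in the input length and $1/\epsilon$. Unless P = NP, no polynomial-time algorithm has error $c_0f$ when $\lambda=1$, or error $(1/\lambda)^{1-\delta}$ when $f=1$, for any fixed $\delta\in(0,1)$.*

*Proof.* Reverse the signs of the frustrated edges, and use primes for the resulting balanced graph. The matrix $L'-L$ has $2f$ nonzero entries, each of absolute value two. For every feasible $\kappa$, Lemma II.1 gives
$$|g(\kappa)-g'(\kappa)|=|h(\kappa)^\top(L'-L)z'(\kappa)|\le4f/\lambda.$$
Applying Theorem V.5 to $g'$ proves the upper bound.

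For the lower bounds, take $\sigma=\mathbf 1$. The instances of Theorem IV.3 with $\eta=1$ have $\lambda=1$ and $f\le n$. Those of Theorem III.3 have $f=1$ and $1/\lambda\le n$. ∎

The next corollary shows that no larger lift can remove the constraint tying the two copies of a node.

**Corollary V.7.** *Fix $\delta\in(0,1)$. Unless P = NP, no polynomial-time procedure converts every $n$-node instance with one negative edge into an unsigned unweighted instance, with its own initial opinions, box, and objective coefficients in $[-1,1]$, whose optimum is within $n^{1-\delta}/2$ of OPT.*

*Proof.* Apply Theorem V.5 to each component of the unsigned instance, with total error $1/4$. The sign of the resulting value separates the two cases of Theorem III.3. ∎

## VI. Related Work

**FJ model on signed graphs.** Xu et al. [3] studied opinion maximization on signed networks. Zhou et al. [4], whose model and solver we use, obtained nearly-linear time for changing initial opinions. The lift goes back to Gremban [14]; see [15] for a recent treatment. Sun and Zhang [16] estimate expressed opinions on signed graphs through the forest matrix. We know of no earlier complexity result for optimizing stubbornness on signed graphs.

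**Optimization of susceptibility.** The closest work is that of Abebe et al. [5], who introduced the unsigned version of Problem 1. Chan, Liang, and Sozio [6] showed that local search solves it although the objective is not convex. Known hardness results for unsigned graphs impose a budget on the modified nodes [5], sometimes together with a nonlinear objective such as the median [17]. Our lower bounds use neither. The argument of [6] relies on the positivity of $h$, which can fail even on balanced graphs.

**Interval systems and local relaxations.** Computing exact bounds on the solutions of linear systems with interval coefficients is NP-hard in general [18]. In Theorem III.3 only the diagonal of the matrix varies, and a single symmetric pair of entries prevents it from being an M-matrix. Rounding local distributions by a common quantile is a standard tool for submodular problems [19], [20]. It does not apply directly here, because it destroys the equations that sum the opinions of neighbours. Lemma V.3 restores them by iterating classical results on the convex order [11]–[13].

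## VII. Conclusion

We studied the maximization of the overall opinion by changing stubbornness in the signed FJ model. With node-dependent intervals, one negative edge makes error $n^{1-\delta}$ NP-hard, while balanced unweighted graphs admit a fully polynomial additive approximation scheme. For stubbornness in $[1,1+\eta]$, two calls to the signed Laplacian solver give the best order of error possible in polynomial time, unless P = NP.

Two questions remain open. Our scheme for balanced graphs has a running time of high polynomial degree, and we do not know whether that case can be solved exactly in polynomial time. We also do not know whether error $cn$, for some constant $c>0$, is NP-hard with a single negative edge.
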